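\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,mathrsfs}
\newtheorem{Theorem}{Theorem}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Example}{Example}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}_{n-1}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\amax}{\alpha_{\max}}
\newenvironment{Proof}{\noindent{\bf Proof}\ }{\hfill$\Box$\medskip}

\begin{document}
\title{Lower Bounds for the Curvilinear Search on\\ Positive Definite Hankel Tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The curvilinear search of Chen, Qi and Wang computes eigenvalues of an $m$th order $n$ dimensional Hankel tensor with iterations of nearly linear cost. We show that, for the smallest Z-eigenvalue, it needs exponentially many iterations on \emph{every} positive definite Hankel tensor. Fix an even order $m$ and a bound on the step sizes, scale the largest Z-eigenvalue to one, and start at a random unit vector. Let $\omega=\exp(2G/\pi)\approx1.79$, where $G$ is Catalan's constant. With probability tending to one as $n\to\infty$, at least $(\omega-o(1))^{2n}$ iterations are needed to approach a local minimizer, or to find the smallest Z-eigenvalue within a constant factor. For strong positive definite Hankel tensors, such as Hilbert tensors, the bound is $(\omega-o(1))^{mn}$, and this base is optimal for the class. Moreover, for all even $m\ge4$ and all $n\ge2$, we construct a positive definite Hankel tensor whose smallest Z-eigenvalue (or H-eigenvalue) has Kurdyka-{\L}ojasiewicz exponent $1-1/(m+2n-4)$. On this tensor, the known sublinear rate is attained from an open set of initial points.

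\vspace{3mm}
\noindent{\bf Key words:} curvilinear search, eigenvalue, Hankel tensor, Kurdyka-{\L}ojasiewicz exponent, lower bound, real-rooted polynomial.

\vspace{3mm}
\noindent{\bf AMS subject classifications:} 15A18, 15A69, 65F15, 65K05, 90C60.
\end{abstract}

\section{Introduction}

A Hankel tensor of order $m$ and dimension $n$ is described by only $m(n-1)+1$ numbers, and its products with vectors can be formed by the fast Fourier transform \cite{DQW}. Qi \cite{Qi15} asked for efficient algorithms for its extremal eigenvalues. Chen, Qi and Wang \cite{CQW} responded with a curvilinear search algorithm (ACSA), whose iterations cost $\mathcal O(mn\log(mn))$ operations. They set out to compute both the smallest and the largest eigenvalues in dimensions as high as one million, and they reported largest eigenvalues at that scale. Using the Kurdyka-{\L}ojasiewicz (KL) property with an exponent $\theta$, they proved \cite[Theorem 7]{CQW} that the iterates satisfy
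\begin{equation}\label{rate}
\|x_k-x_*\|\le\gamma\varrho^k\quad\text{if }\theta\le\tfrac12,\qquad
\|x_k-x_*\|\le\gamma k^{-\frac{1-\theta}{2\theta-1}}\quad\text{if }\theta>\tfrac12 .
\end{equation}
Here $\gamma>0$, $\varrho<1$ and $\theta<1$ are not specified. How many iterations does the smallest eigenvalue require? Does the Hankel structure keep $\theta$ away from one?

The closest work on the first question concerns matrices. Tyrtyshnikov \cite{Ty} showed that positive definite Hankel matrices are exponentially ill-conditioned. Beckermann \cite{Be} proved that their least condition number is $\omega^{2n}$ up to a factor $\mathcal O(n)$, where
\[
\omega=\exp(2G/\pi)=1.7916\ldots
\]
and $G$ is Catalan's constant. Beckermann and Townsend \cite{BT} bounded all their singular values. We owe to \cite{Be} the constant $\omega$ and the use of weighted polynomials on the real line. However, ill-conditioning alone does not make an eigenvector hard to find, as the matrix $\mathrm{diag}(1,\ldots,1,\epsilon)$ shows. For tensors there is also no eigenbasis in which to follow the iteration. Elsewhere, lower bounds from random initial points have been proved for gradient descent on specially built functions \cite{Du} and for the power method on random tensors \cite{WZ}.

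On the second question, the exponent is $\frac12$ for symmetric matrices \cite{LSW}. It is $\frac34$ in the worst case for inhomogeneous quadratics on a sphere \cite{GLCY}. For general polynomials of a fixed degree, $1/(1-\theta)$ is at most exponential in the number of variables \cite{DK}, and exponential degeneracy does occur; see \cite{Ko}. These examples have no Hankel structure.

In this paper, we prove lower bounds for both questions. Let $m$ be fixed and even, let the largest Z-eigenvalue be one, and let the step sizes be bounded. On every positive definite Hankel tensor, from most initial points, and under every rule for the trial steps, ACSA for the smallest Z-eigenvalue stays away from all local minimizers for $(\omega-o(1))^{2n}$ iterations. During this time it overestimates the eigenvalue by an exponential factor. If the tensor is also strong, the number of iterations is $(\omega-o(1))^{mn}$, which is about $10.3^n$ in order four. An example shows that this base is the best possible. The proof compares two facts. The iteration nearly preserves the direction of the projection of the initial point onto a large subspace. On the other hand, every approximate minimizer is a sum of two real-rooted polynomials of controlled norm, and so it lies near one of a few small subspaces.

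Then, for even $m\ge4$, we construct positive definite Hankel tensors with $\theta=1-1/(m+2n-4)$ at the global minimizer, for Z- and for H-eigenvalues. The second estimate in (\ref{rate}) is attained on them. Hence no rate $k^{-a}$ with $a>0$ independent of $n$ holds for Hankel tensors.

The exponential bounds concern the eigenvector and the relative error of the eigenvalue. They do not exclude a small absolute error, and they do not apply to the largest eigenvalues computed in \cite{CQW}.

The paper is organized as follows. Section 2 relates Hankel tensors to polynomials. Section 3 recalls ACSA and bounds the motion of its iterates. The exponential lower bounds and the matching example are in Section 4. Section 5 treats the KL exponent, and Section 6 concludes.

\section{Hankel tensors and polynomials}

Throughout, $m\ge2$ is even and $d=n-1\ge1$. We identify a vector of $\R^n$ with the polynomial of degree at most $d$ that has these coefficients. The Euclidean norm is then the $L^2$ mean on the unit circle. The letters $c$ and $C$ denote positive constants that may change from line to line. In Sections 2--4 they depend neither on $n$ nor on the tensor.

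Let $(v_0,\ldots,v_{md})$ be the generating vector of a Hankel tensor $\HH$, so that its entries are $v_{i_1+\cdots+i_m-m}$. Define a linear functional by $L(t^j)=v_j$. Then
\[
\HH x^m=L(x^m),\qquad q^\top\HH x^{m-1}=L(x^{m-1}q),
\]
where the products on the right are products of polynomials. Every linear functional on polynomials of degree at most $md$ gives a Hankel tensor in this way. The smallest and largest Z-eigenvalues $\lmin$ and $\lmax$ are the extreme values of $\HH x^m$ on the unit sphere $\Sp$.

\begin{Definition}
The tensor $\HH$ is positive definite if $\lmin>0$. It is strong \cite{Qi15} if $L(P^2)\ge0$ for all real polynomials $P$ of degree at most $md/2$.
\end{Definition}

If $\HH$ is positive definite, polarization gives
\begin{equation}\label{polar}
|L(q_1\cdots q_m)|\le C\lmax\|q_1\|\cdots\|q_m\|\qquad(q_j\in\R^n).
\end{equation}
If it is also strong, then $L(x^{m-2}q^2)\ge0$. So $\HH x^m$ is convex and its $m$th root is a norm. Differentiating this norm, we get
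\begin{equation}\label{holder}
|q^\top\HH x^{m-1}|\le(\HH x^m)^{1-1/m}(\HH q^m)^{1/m}.
\end{equation}

Let $w(t)=(1+t^{2d})^{1/2}$. Note that $|x(t)|\le\sqrt n\,\|x\|w(t)$ on $\R$. The next two lemmas use the Gaussian form of Hilbert's identity,
\begin{equation}\label{gauss}
\mathbb E\Big(\sum_j\xi_jq_j\Big)^m=(m-1)!!\,\Big(\sum_jq_j^2\Big)^{m/2},
\end{equation}
where the $\xi_j$ are independent standard normal variables. See Reznick \cite{Re} for related uses of such identities for sums of powers of binary forms.

\begin{Lemma}\label{Ldom}
Suppose that $\HH$ is a positive definite Hankel tensor and $p,q\in\R^n$. If $|q|\le|p|$ on $\R$, then $\HH q^m\le C\,\HH p^m$. If $|q|\le w$ on $\R$, then $\HH q^m\le C\lmax$.
\end{Lemma}
\begin{Proof}
Take $(p_1,p_2)=(p,0)$ or $(1,t^d)$, respectively. A nonnegative univariate polynomial is a sum of two squares, so $p_1^2+p_2^2=q^2+q_2^2+q_3^2$ with $q_2,q_3\in\R^n$. By (\ref{gauss}), the ternary form $\Phi(\xi)=\HH(\xi_1q+\xi_2q_2+\xi_3q_3)^m$ has the same Gaussian mean as $\HH(\xi_1p_1+\xi_2p_2)^m$. This mean is at most $C\HH p^m$ or $C\lmax$, respectively. Since $\Phi\ge0$, its mean is its Gaussian $L^1$ norm. All norms on ternary forms of degree $m$ are equivalent. Hence $\Phi(1,0,0)\le C\,\mathbb E\Phi$.
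\end{Proof}

\begin{Lemma}\label{Lmean}
Suppose that $\HH$ is a positive definite Hankel tensor and $x$ is uniform on $\Sp$. Then $\mathbb E\,\HH x^m\le C\lmax n^{-m/4}$.
\end{Lemma}
\begin{Proof}
Let $S=\sum_{j=0}^dt^{2j}$. A standard normal $\xi\in\R^n$ has $\mathbb E\|\xi\|^m\ge n^{m/2}$, so (\ref{gauss}) gives $\mathbb E\,\HH x^m\le Cn^{-m/2}L(S^{m/2})$. Write $S=1\cdot a+t^d\cdot b$ with $a,b\in\R^n$ of norm at most $\sqrt n$. Expanding the power and using (\ref{polar}), we get $L(S^{m/2})\le C\lmax n^{m/4}$.
\end{Proof}

Next, we find many unit vectors that are exponentially small on the real line. For a complex polynomial $A$, let $A^*$ have the conjugate coefficients. Let $A_d$ be the monic polynomial whose zeros are the $d$ zeros of $1+t^{2d}$ in the lower half-plane. It is a rotated Butterworth polynomial. We have $A_dA_d^*=1+t^{2d}$, and $|A_d|=w$ on $\R$. By the convergence of Riemann sums,
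\begin{equation}\label{pot}
\frac1d\log|A_d(\zeta)|\longrightarrow U(\zeta)=\frac1\pi\int_0^\pi\log|\zeta-e^{-i\phi}|\,\mathrm d\phi
\end{equation}
locally uniformly in the open upper half-plane. Moreover,
\[
U(i)=\frac2\pi\int_0^{\pi/2}\log\Big(2\cos\frac\phi2\Big)\,\mathrm d\phi=\frac{2G}\pi=\log\omega .
\]

\begin{Lemma}\label{Lslow}
Suppose that $1<\omega_1<\omega$. Then there are $\delta>0$ and, for all large $n$, a subspace $V\subset\R^n$ with $\dim V\ge\delta n$ such that $|q|\le\omega_1^{-n}\|q\|\,w$ on $\R$ for all $q\in V$.
\end{Lemma}
\begin{Proof}
Choose $\omega_2\in(\omega_1,\omega)$ and $\tau\in(0,1)$ with $\omega_2^{1-\tau}>\omega_1$. Choose an integer $l\ge3$ such that $U>\log\omega_2$ on the closed arc $I$ of the unit circle with center $i$ and length $2\pi/l$. Put $d'=\lfloor(1-\tau)d\rfloor$, $a=(A_{d'}+A_{d'}^*)/2$, and
\[
V=\{a(t)u(t^l)\ :\ u\text{ is a real polynomial},\ l\deg u\le d-d'\}.
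\]
Then $\dim V\ge\tau d/l$. For large $n$, we have on $I$ that $|A_{d'}|\ge\omega_2^{d'}$ and $|A_{d'}^*|\le2/|A_{d'}|$. Hence $|a|\ge\omega_2^{d'}/3$ on $I$. The map $t\mapsto t^l$ sends $I$ onto the whole circle. So $q=a(t)u(t^l)$ satisfies $\|q\|\ge\omega_2^{d'}\|u\|/(3\sqrt l)$. On $\R$, we have
\[
|q(t)|\le\sqrt{2n}\,\|u\|\max(1,|t|)^d\le\sqrt{2n}\,\|u\|\,w(t).
\]
These two estimates prove the lemma.
\end{Proof}

We call a real polynomial real-rooted if it is zero or has no nonreal zeros. Such a polynomial is concentrated either in its coefficients or in their discrete Fourier transform.

\begin{Lemma}\label{Lloc}
Suppose that $0<\sigma<1$. Then there are $c_1>0$ and, for all large $n$, a family of at most $2n^2$ subspaces of $\R^n$ of dimension at most $\sigma n$, such that every real-rooted $p\in\R^n$ is within distance $e^{-c_1n}\|p\|$ of one of them.
\end{Lemma}
\begin{Proof}
Let $\tau=\sigma/7$ and $p\ne0$. After scaling, we have
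\[
p(t)=\sum_lp_lt^l=t^k\prod_j(1-r_jt^{\pm1}),\qquad -1\le r_j\le1,
\]
with $0\le k\le d$ and at most $d$ factors. The mean of $\log|p|$ on the unit circle is zero, so $\|p\|\ge1$.

First, assume that $\sum r_j^2\le\tau^2n$. Then $\sum|r_j|\le\tau n$ and
\[
\sum_l|p_l|e^{|l-k|}\le\prod_j(1+e|r_j|)\le e^{e\tau n}.
\]
So $p$ is within $e^{-(3-e)\tau n}$ of the span of the $t^l$ with $|l-k|<3\tau n$ and $0\le l\le d$. There are at most $n$ such subspaces, each of dimension at most $6\tau n+1$.

Second, assume that $\sum r_j^2>\tau^2n$. We have $\log|p(e^{i\phi})|^2=h(\cos\phi)$, where $h(u)=\sum_j\log(1+r_j^2-2r_ju)$. On $(-1,1)$,
\[
h''(u)=-\sum_j\frac{4r_j^2}{(1+r_j^2-2r_ju)^2}\le-\frac{\tau^2n}4 .
\]
Let $u_0$ maximize $h$ on $[-1,1]$. Since $|p|^2\le n\|p\|^2$ on the circle, we get
\[
|p(e^{i\phi})|^2\le ne^{-\tau^6n/8}\|p\|^2\qquad\text{if }|\cos\phi-u_0|\ge\tau^2 .
\]
The other points lie on two conjugate arcs, each of length at most $2\arcsin\tau\le\pi\tau$. So the $n$th roots of unity among them form a set $Z$ of at most $\tau n+2$ points, closed under conjugation. There are at most $n^2$ possible sets $Z$. The elements of $\R^n$ that vanish at all $n$th roots of unity outside $Z$ form a subspace of dimension $|Z|$. By the discrete Parseval identity, $p$ is within $\sqrt n\,e^{-\tau^6n/16}\|p\|$ of it.
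\end{Proof}

\begin{Lemma}\label{Lsplit}
Suppose that $\HH$ is a positive definite Hankel tensor and $x\in\Sp$. Then $x=p_1+p_2$, where $p_1,p_2\in\R^n$ are real-rooted and $\|p_j\|^m\le C\,\HH x^m/\lmin$. If $x$ is a local minimizer of $\HH x^m$ on $\Sp$, then also $\|p_j\|^2\le m-1$.
\end{Lemma}
\begin{Proof}
Write $x=uEE^*$, where $u$ is real-rooted and $E$ has all its zeros, if any, in the open lower half-plane. Let $E=a+ib$ with real polynomials $a,b$. If $E$ is not constant, then $|E|\ne|E^*|$ off the real axis. So $a$ and $b$ are real-rooted, as in the Hermite-Biehler theorem. Take $p_1=ua^2$ and $p_2=ub^2$. Then $|p_j|\le|x|$ on $\R$, and Lemma \ref{Ldom} gives $\lmin\|p_j\|^m\le C\HH x^m$.

At a local minimizer with value $\lambda>0$, we have $\HH x^{m-1}=\lambda x$, and the second order condition is
\[
(m-1)L(x^{m-2}q^2)\ge\lambda\|q\|^2\qquad\text{for }q\perp x .
\]
Since $L(x^m)=\lambda$ and $L(x^{m-1}q)=0$ for $q\perp x$, this inequality holds for all $q\in\R^n$. The polynomial $x^2-p_j^2$ is a sum of squares. Therefore $\lambda\|p_j\|^2\le(m-1)L(x^{m-2}p_j^2)\le(m-1)\lambda$.
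\end{Proof}

\section{The curvilinear search algorithm}

ACSA minimizes $f(x)=\HH x^m/\B x^m$ on $\Sp$. Here $\B x^m=\|x\|^m$ for Z-eigenvalues, and $\B x^m$ is the sum of the $m$th powers of the entries of $x$ for H-eigenvalues. The gradient $g$ of $f$ is tangent to the sphere. With $f_k=f(x_k)$ and $g_k=g(x_k)$, the iteration is
\begin{equation}\label{step}
x_{k+1}=\frac{(1-\alpha_k^2\|g_k\|^2)\,x_k-2\alpha_kg_k}{1+\alpha_k^2\|g_k\|^2}.
\end{equation}
To find $\alpha_k$, a trial step in $(0,\amax]$ is multiplied repeatedly by a fixed $\beta\in(0,1)$ until
\begin{equation}\label{armijo}
f_{k+1}\le f_k-\eta\alpha_k\|g_k\|^2,
\end{equation}
where $\eta\in(0,\frac12]$ is fixed. We allow any rule for the trial steps, even one that knows the solution. Arithmetic is exact.

The step (\ref{step}) follows a great circle through the angle $2\arctan(\alpha_k\|g_k\|)$. By Taylor's formula, (\ref{armijo}) holds for all $\alpha_k$ below a threshold that depends only on bounds for the first two derivatives of $f$ on $\Sp$. So the accepted steps are bounded away from zero if the trial steps are; compare \cite[Lemma 4]{CQW}.

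In this section and the next, we consider Z-eigenvalues only. Let $T_k=\sum_{j<k}\alpha_j$ and $u_j=\HH x_j^{m-1}$. Since $g_j=m(u_j-f_jx_j)$, the step (\ref{step}) reads $x_{j+1}=b_jx_j-s_ju_j$, where
\[
s_j=\frac{2m\alpha_j}{1+\alpha_j^2\|g_j\|^2},\qquad
e_j=\frac{2\alpha_j^2\|g_j\|^2}{1+\alpha_j^2\|g_j\|^2}<2,\qquad b_j=1+s_jf_j-e_j .
\]
From (\ref{armijo}), we get
\begin{equation}\label{ej}
e_j\le\frac{s_j}{m\eta}(f_j-f_{j+1}).
\end{equation}
Put $\Gamma_k=\prod_{j<k}b_j$ and $\sigma_j=s_j/\Gamma_{j+1}$. If all $b_j$ are positive, telescoping gives
\begin{equation}\label{tele}
\frac{x_k}{\Gamma_k}-x_1=-\sum_{j<k}\sigma_ju_j,\qquad
\sum_{j<k}\frac{b_j-1}{\Gamma_{j+1}}=1-\frac1{\Gamma_k}\le1 .
\end{equation}

\begin{Lemma}\label{Ldrift}
Suppose that $\HH$ is a positive definite Hankel tensor, $q\in\R^n$, and $|q|\le w$ on $\R$. Let $D_k=|q^\top(x_k/\Gamma_k-x_1)|$.
\begin{itemize}
\item[(a)] If $\HH$ is strong, then $\Gamma_k\ge1$ and $D_k\le C(\lmax T_k)^{1/m}$.
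\item[(b)] If $\amax f_1\le\eta/4$, then $\Gamma_k\ge\frac12$, $\sum_{j<k}\sigma_jf_j\le2$, and $D_k\le Cn^{m/4}(\lmax T_k)^{1/2}$.
\end{itemize}
The constants depend only on $m$ and $\eta$.
\end{Lemma}
\begin{Proof}
(a) We first show that $b_j\ge1$. This is clear if $g_j=0$. Otherwise $x_j$ has a nonzero component orthogonal to $u_j$. By (\ref{holder}) and $f_{j+1}\le f_j$, we have $|u_j^\top x_{j+1}|\le f_j=u_j^\top x_j$. So the component of $x_{j+1}$ orthogonal to $u_j$ is at least as long as that of $x_j$. It equals $b_j$ times the latter. Hence $|b_j|\ge1$. Since $b_j>-1$, we get $b_j\ge1$. It follows that
\[
\Gamma_k\ge1,\qquad\sigma_j\le2m\alpha_j,\qquad\sigma_jf_j\le\frac{b_j-1+e_j}{b_j}\le2 .
\]
By (\ref{tele}), (\ref{holder}) and Lemma \ref{Ldom}, it remains to prove that $\sum_{j<k}\sigma_jf_j^{1-1/m}\le CT_k^{1/m}$. We divide the indices into three groups.

The indices with $f_j<1/T_k$ contribute at most $2mT_k^{1/m}$.

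Next, consider those with $f_j\ge1/T_k$ and $f_{j+1}\ge(1-\eta)f_j$. For them, (\ref{ej}) gives $e_j\le s_jf_j/2$, and so $s_jf_j\le2(b_j-1)$. All terms of the second sum in (\ref{tele}) are nonnegative. Hence $\sum\sigma_jf_j\le2$ over this group, which contributes at most $2T_k^{1/m}$.

Each remaining index contributes at most $2f_j^{-1/m}\le2T_k^{1/m}$. From one such index to the next, $f_j$ is multiplied by at most $1-\eta$. So their total is bounded by a geometric series with sum $CT_k^{1/m}$.

(b) By (\ref{ej}), $\sum e_j\le2\amax f_1/\eta\le\frac12$. Hence all $b_j$ are positive, $\Gamma_k\ge\prod(1-e_j)\ge\frac12$, and $\sigma_j\le4m\alpha_j$. By (\ref{tele}),
\[
\sum_{j<k}\sigma_jf_j=\sum_{j<k}\frac{b_j-1+e_j}{\Gamma_{j+1}}\le2 .
\]
We replace (\ref{holder}) by Glaeser's inequality for nonnegative functions. Let $\varphi(s)=\HH(x_j+sq)^m$. For $|s|\le1$, we have $|x_j+sq|\le(\sqrt n+1)w$ on $\R$. So Lemma \ref{Ldom} gives $0\le\varphi\le M=Cn^{m/2}\lmax$ on $[-1,1]$. As $\deg\varphi\le m$, also $|\varphi''|\le CM$ there. Thus $0\le f_j-s|\varphi'(0)|+CMs^2$ for $0\le s\le1$. Taking $s=\sqrt{f_j/M}$, we get $m|q^\top u_j|=|\varphi'(0)|\le C\sqrt{Mf_j}$. By (\ref{tele}) and the Cauchy-Schwarz inequality,
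\[
D_k\le C\sqrt M\Big(\sum_{j<k}\sigma_j\Big)^{1/2}\Big(\sum_{j<k}\sigma_jf_j\Big)^{1/2}\le C\sqrt{MT_k}.
\]
\end{Proof}

\section{Complexity analysis}

\subsection{A lower bound for every positive definite Hankel tensor}

In the following theorem, one set of initial points serves for all tensors and all step size rules.

\begin{Theorem}\label{Tlow}
Fix an even $m\ge2$, $\eta\in(0,\frac12]$ and $\omega_0\in(1,\omega)$. There are $c>0$ and, for all large $n$, a set $\mathscr G_n\subset\Sp$ of normalized measure at least $1-e^{-cn}$ with the following property. Suppose that $\HH$ is a positive definite Hankel tensor, that ACSA for its smallest Z-eigenvalue starts at $x_1\in\mathscr G_n$, and that either
\begin{itemize}
\item[(a)] $\HH$ is strong and $\lmax T_k\le\omega_0^{mn}$, or
\item[(b)] $\amax f(x_1)\le\eta/4$ and $\lmax T_k\le\omega_0^{2n}$.
\end{itemize}
Then $f(x_k)>e^{cn}\lmin$, and $\|x_k-x_*\|\ge c$ for every local minimizer $x_*$ of $f$ on $\Sp$.
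\end{Theorem}
\begin{Proof}
Choose $\omega_1\in(\omega_0,\omega)$ and take $V$ and $\delta$ from Lemma \ref{Lslow}. Apply Lemma \ref{Lloc} with $\sigma=\delta/4$. For each pair $U_1,U_2$ of subspaces from that lemma, put $W=V\cap(U_1+U_2)^\perp$. There are at most $4n^4$ spaces $W$, each of dimension at least $\delta n/2$. Let $P_W$ be the orthogonal projection onto $W$, and define
\[
\mathscr G_n=\{x\in\Sp\ :\ \|P_Wx\|\ge\sqrt\delta/2\text{ for every }W\}.
\]
For uniform $x$, the probability that $\|P_Wx\|^2\le\dim W/(2n)$ is at most $e^{-\dim W/11}$ \cite[Lemma 2.2]{DG}. So $\mathscr G_n$ has the required measure.

For a unit vector $q\in V$, Lemma \ref{Ldrift} applies to $\omega_1^nq$. In both cases it gives $\Gamma_k\ge\frac12$ and
\[
\|P_V(x_k/\Gamma_k-x_1)\|\le Cn^{m/4}(\omega_0/\omega_1)^n .
\]
Hence, for large $n$, we have $\|P_Wx_k\|\ge\sqrt\delta/5$ for every $W$.

Now let $x\in\Sp$ be a local minimizer, or a point with $f(x)\le e^{c_1n}\lmin$. By Lemma \ref{Lsplit}, $x$ is a sum of two real-rooted polynomials of norm at most $Ce^{c_1n/2}$. By Lemma \ref{Lloc}, $\|P_Wx\|\le Ce^{-c_1n/2}$ for some $W$. Therefore $\|x_k-x\|\ge\sqrt\delta/6$ for large $n$. In particular, $x_k$ is not such a point, so $f(x_k)>e^{c_1n}\lmin$.
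\end{Proof}

Since $T_k\le k\amax$, the bounds on $T_k$ hold for the first
\[
\frac{\omega_0^{mn}}{\amax\lmax}\qquad\text{and}\qquad\frac{\omega_0^{2n}}{\amax\lmax}
\]
iterations, respectively. By Lemma \ref{Lmean} and Markov's inequality, a uniform initial point violates $\amax f(x_1)\le\eta/4$ with probability at most $C\amax\lmax n^{-m/4}$. So if $\amax\lmax$ is bounded, case (b) applies to every positive definite Hankel tensor with probability $1-\mathcal O(n^{-m/4})$.

\begin{Example}
The Hilbert tensor has $L(P)=\int_0^1P(t)\,\mathrm dt$. It is strong and positive definite, and $\lmax\le n^{m/2}$. Take $m=4$ and the parameters $\eta=10^{-3}$ and $\amax=10^4$ of \cite{CQW}. Note that $\omega^4>10.3$. So, for all large $n$ and outside an exponentially small set of initial points, the first $10^n$ values $f(x_k)$ all exceed $e^{cn}\lmin$.
\end{Example}

\subsection{Optimality of the base for strong Hankel tensors}

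\begin{Theorem}\label{Tup}
Fix an even $m\ge2$, $\varepsilon>0$, the parameters of ACSA, and a positive lower bound on the trial steps. For all large $n$ there is a strong positive definite Hankel tensor with $\lmax=1$ and the following property. From a uniform initial point, with probability $1-\mathcal O(n^{-1/2})$, every iterate with $k\ge(\omega+\varepsilon)^{mn}$ satisfies $f(x_k)\le(1+\varepsilon)\lmin$ and is within $\varepsilon$ of a global minimizer.
\end{Theorem}
\begin{Proof}
Let $z=(A_d+A_d^*)/2$, which is monic of degree $d$. The polynomial $i^{-d}A_d(is)$ is real and monic, and its zeros are in the left half-plane. So its coefficients are positive. By (\ref{pot}), $\|z\|\le\|A_d\|\le|A_d(i)|=\omega^{n+o(n)}$.

On $\R$ we have $z=w\cos\vartheta$, where the argument $\vartheta$ of $A_d$ decreases from $d\pi$ to $0$. Summing over the zeros $\zeta$ of $A_d$, we get
\[
|\vartheta'(t)|=\sum_\zeta\frac{|\mathrm{Im}\,\zeta|}{|t-\zeta|^2}\ge\frac1{(1+|t|)^2}.
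\]
So $z$ has $d$ simple real zeros $r_j$. For $|t|\ge2d$, the argument of $\prod_\zeta(1-\zeta/t)$ is at most $\pi/4$ in absolute value. Hence $|r_j|<2d$ and $|z'(r_j)|\ge w(r_j)/(4n^2)$. Expanding $1/(t-r_j)$ in a geometric series, in $r_j/t$ if $|r_j|\le1$ and in $t/r_j$ otherwise, gives $\|z/(t-r_j)\|\le n\|z\|$.

Let $\ell(x)$ be the coefficient of $t^d$ in $x$. Put $\Theta=4n^4\|z\|$ and define a norm $\nu$ by
\[
\nu(x)^m=\sum_{j=1}^d\Big(\frac{x(r_j)}{w(r_j)}\Big)^m+\Big(\frac{\|z\|\,\ell(x)}{n^2\Theta}\Big)^m .
\]
This is the form of a strong Hankel tensor. Lagrange interpolation gives
\[
\|x-\ell(x)z\|=\Big\|\sum_j\frac{x(r_j)}{z'(r_j)}\,\frac z{t-r_j}\Big\|\le\Theta\,\nu(x).
\]
Hence $\|x\|\le2n^2\Theta\,\nu(x)$. Also $\nu(z/\|z\|)=1/(n^2\Theta)$, and $\nu^m\le n^{1+m/2}$ on $\Sp$. Let $\HH$ be this tensor, scaled so that $\lmax=1$. Then
\begin{equation}\label{ex}
\frac1\lmin\le\omega^{mn+o(n)},\qquad
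\mathrm{dist}(x,\R z)\le\frac1{n^2}\Big(\frac{f(x)}\lmin\Big)^{1/m}\quad(x\in\Sp).
\end{equation}

Let $x_*$ be a global minimizer. Put $\chi_k=|x_*^\top x_k|$ and $\rho_k=(\lmin/f_k)^{1/m}$. The sequence $\rho_k$ is nondecreasing. By (\ref{holder}), $|x_*^\top u_k|\le\rho_kf_k$. Therefore
\[
\|g_k\|\ge|x_*^\top g_k|\ge mf_k(\chi_k-\rho_k).
\]
With probability $1-\mathcal O(n^{-1/2})$, we have $\chi_1\ge1/n$ and, by Lemma \ref{Lmean}, $\amax f_1\le\eta/4$. We claim that then $\chi_k-\rho_k\ge1/(4n)$ as long as $f_k>(1+\varepsilon)\lmin$. If $\rho_k\le n^{-3/2}$, then (\ref{tele}) and Lemma \ref{Ldrift}(b) give $\chi_k\ge\frac12(n^{-1}-2n^{-3/2})$. If $\rho_k>n^{-3/2}$, then both $x_k$ and $x_*$ are within $n^{-1/2}$ of $\R z$ by (\ref{ex}). So $\chi_k=1-o(1)$, while $\rho_k<(1+\varepsilon)^{-1/m}$. The claim follows for large $n$.

By (\ref{polar}), the accepted steps have a positive lower bound independent of $n$. So (\ref{armijo}) gives $f_{k+1}\le f_k-cf_k^2/n^2$, and hence $1/f_{k+1}\ge1/f_k+c/n^2$, as long as $f_k>(1+\varepsilon)\lmin$. This can last for at most $Cn^2/\lmin$ iterations. Both assertions now follow from (\ref{ex}).
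\end{Proof}

\section{The Kurdyka-{\L}ojasiewicz exponent}

In this section, $m\ge4$, the dimension is fixed, and $\B$ is either of the two tensors of Section 3. Constants may depend on $n$. The KL exponent at a critical point $x_*$ is the least $\theta$ such that $|f(x)-f(x_*)|^\theta\le C\|g(x)\|$ near $x_*$. We first build a very flat function of one variable. Then we realize it as the result of minimizing a Hankel form over all roots of a polynomial but one.

\subsection{A flat function of one variable}

Let $\psi(z)=z^2/2+z^4/4$, and let $\rho(y)=\max_z(yz-\psi(z))$ be its Legendre transform. It is analytic on $\R$, and $0\le\rho(y)\le C|y|^{4/3}$. Its derivative $z=\rho'(y)$ solves $z+z^3=y$. So for $j\ge2$, $\rho^{(j)}$ is a nonzero rational function of $z$ that vanishes at infinity. One checks that $(4+27y^2)z''+27yz'-3z=0$. Differentiating $j$ times, we get
\[
(4+27y^2)z^{(j+2)}+27(2j+1)yz^{(j+1)}+(27j^2-3)z^{(j)}=0 .
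\]
By uniqueness for this equation, every $z^{(j)}$ has only simple real zeros. For $K\ge3$, the function $\rho^{(K)}$ has integral zero, so it takes positive values. Hence it has a global maximizer $y_K$, and
\begin{equation}\label{yK}
\rho^{(K)}(y_K)>0,\qquad\rho^{(K+1)}(y_K)=0,\qquad\rho^{(K+2)}(y_K)<0 .
\end{equation}

For fixed scales $s_1,\ldots,s_N>0$, consider
\[
R(y;\mu)=P(y)-\sum_{a=1}^N\gamma_a\,\rho(b_a+y/s_a).
\]
The parameter $\mu$ consists of a polynomial $P$ of degree $m$ with positive leading coefficient, weights $\gamma_a>0$, and shifts $b_a\in\R$.

\begin{Lemma}\label{Lflat}
Suppose that $N\ge0$ and $K=m+2N$. Then there are scales and a parameter $\mu^0$ such that
\begin{itemize}
\item[(i)] $R(y;\mu^0)/y^K$ extends to a positive analytic function on $\R$;
\item[(ii)] the map from $\mu$ to the Taylor coefficients of $R(\cdot\,;\mu)$ at $0$ of orders $0,\ldots,K-1$ has a surjective derivative at $\mu^0$.
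\end{itemize}
\end{Lemma}
\begin{Proof}
For $N=0$, take $P=y^m$. Assume that the lemma holds for $N$. By (ii), there is a smooth map $J\mapsto\mu(J)$, defined on small polynomials of degree less than $K$, with $\mu(0)=\mu^0$ and
\[
R(y;\mu(J))=J(y)+y^Kh(y,J).
\]
Here $h$ is smooth, and $h(\cdot,0)>0$ on $\R$ by (i). Write $\rho(b+u)=T(u,b)+u^Kr(u,b)$, where $T$ is the Taylor polynomial of degree $K-1$ in $u$ and
\[
r(u,b)=\frac1{(K-1)!}\int_0^1(1-\tau)^{K-1}\rho^{(K)}(b+\tau u)\,\mathrm d\tau .
\]
We add one term, with a small scale $s$, weight $\gamma s^K$ and shift $b$. We take $J(y)=\gamma s^KT(y/s,b)$, whose coefficients are polynomials in $s$ vanishing at $s=0$. The new function is
\[
\widetilde R(y)=R(y;\mu(J))-\gamma s^K\rho(b+y/s)=y^KD(y/s),\qquad D(u)=h(su,J)-\gamma\,r(u,b).
\]
The function $D$ is smooth in $(u,\gamma,b,s)$, also at $s=0$.

Let $\gamma_0=h(0,0)/r(0,y_K)$. At $(\gamma,b,s)=(\gamma_0,y_K,0)$, we have $D(u)=\gamma_0(r(0,y_K)-r(u,y_K))$. This is positive for $u\ne0$, because $y_K$ maximizes $\rho^{(K)}$. By (\ref{yK}), we have $D(0)=D'(0)=0<D''(0)$, and the Jacobian of $(D(0),D'(0))$ with respect to $(\gamma,b)$ is diagonal and nonsingular. So there are $\gamma(s)\to\gamma_0$ and $b(s)\to y_K$ such that $D(0)=D'(0)=0<D''(0)$ for small $s>0$. With this choice, $\widetilde R$ has a zero of order exactly $K+2$ at $0$.

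We check that $\widetilde R>0$ elsewhere. By the growth of $P$ and $\rho$, there is $Y$ such that $\widetilde R(y)>0$ for $|y|\ge Y$ and all small $s$. For $|y|\le Y$ and small $s$, we have $h(y,J)\ge h_0>0$. Since $r(u,b)\to0$ as $|u|\to\infty$, uniformly for bounded $b$, there is $Y'$ such that $\gamma|r(u,b)|<h_0$ for $|u|\ge Y'$. This covers $sY'\le|y|\le Y$. On $|u|\le Y'$, the function $D$ converges in $C^2$ as $s\to0$, so it is positive for $u\ne0$ and small $s$. This proves (i) for $N+1$.

Finally, fix such an $s$. Adding a polynomial to $J$ changes the Taylor coefficients of $\widetilde R$ of orders less than $K$ arbitrarily. Varying $(\gamma,b)$, with $J=\gamma s^KT(y/s,b)$, keeps these coefficients zero and changes those of orders $K$ and $K+1$ with a nonsingular Jacobian. This proves (ii).
\end{Proof}

\subsection{Hankel tensors with a flat minimum}

\begin{Theorem}\label{TKL}
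Suppose that $m\ge4$ is even, $n\ge2$, and $K=m+2n-4$. For each of the Z- and H-eigenvalue problems, there is a positive definite Hankel tensor such that $f$ has minimum $1$ on $\Sp$, attained only at two points $\pm x_*$, and
\begin{equation}\label{normal}
f=1+y^K+\|z\|^2
\end{equation}
in smooth coordinates $(y,z)\in\R\times\R^{n-2}$ on $\Sp$ centered at $x_*$. In particular, the KL exponent at $x_*$ is $1-1/K$.
\end{Theorem}
\begin{Proof}
Let $N=n-2$. For distinct real numbers $r_0,\ldots,r_N$ and $\epsilon\in\R^{N+1}$, put
\[
p_\epsilon(t)=\prod_{a=0}^N(t-r_a-\epsilon_a).
\]
The map $\epsilon\mapsto p_\epsilon/\|p_\epsilon\|$ is a chart of $\Sp$ near $\epsilon=0$.

\emph{Step 1: a basis of Hankel forms.} Define $E_\infty$ and $E_{aj}$ by the partial fraction expansion
\[
\frac{x(t)^m}{p_0(t)^m}=E_\infty(x)+\sum_{a=0}^N\sum_{j=1}^m(-1)^j\binom mj\frac{E_{aj}(x)}{(t-r_a)^j}.
\]
They are linear in the polynomial $x^m$, so they are Hankel forms. Let $\xi_a=x(r_a)/p_0'(r_a)$ be the residue of $x/p_0$ at $r_a$. Expanding the $m$th power at $r_a$, we get
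\begin{equation}\label{E1}
E_{am}(x)=\xi_a^m,\qquad|E_{aj}(x)|\le C|\xi_a|^j\qquad(x\in\Sp).
\end{equation}
From $p_\epsilon/p_0=\prod_a(1-\epsilon_a/(t-r_a))$, we also get
\begin{equation}\label{E2}
E_\infty(p_\epsilon)=1,\qquad E_{aj}(p_\epsilon)=\epsilon_a^j\,(1+h_{aj}(\epsilon)),
\end{equation}
where $h_{aj}$ is a polynomial that vanishes on the $a$th coordinate axis.

On each axis, $\B p_\epsilon^m$ is a polynomial of degree at most $m$. So by (\ref{E2}) there is a Hankel tensor $\HH_0$ such that $F_0(\epsilon)=(\HH_0-\B)p_\epsilon^m$ vanishes on all axes. Every monomial of $F_0$ then contains at least two distinct variables.

\emph{Step 2: choice of the roots.} For $1\le a\le N$, let $Q_a$ be the coefficient of $\epsilon_0\epsilon_a$ in $F_0$. As a function of the roots, $p_0(t)^m$ is annihilated by the Euler-Poisson-Darboux operator
\[
\Delta_a=\partial_0\partial_a+\frac m{r_0-r_a}(\partial_0-\partial_a).
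\]
Hence so is every Hankel form. Since $\nabla F_0(0)=0$, we get $Q_a=-\Delta_aB$, where $B(r)=\B p_0^m$ is a symmetric polynomial in the roots. With $\Sigma=r_0+\cdots+r_N$, the lowest nonconstant homogeneous part of $B$ is $\frac m2\Sigma^2$ for Z-eigenvalues and $\Sigma^m$ for H-eigenvalues. The operator $\Delta_a$ lowers degrees by two, and $\Delta_a\Sigma^j=j(j-1)\Sigma^{j-2}$. So each $Q_a$ is a nonzero polynomial in the roots. We fix distinct roots with all $Q_a\ne0$.

\emph{Step 3: the tensor.} Take the scales and $\mu^0$ from Lemma \ref{Lflat}. For $\mu$ near $\mu^0$ and small $\delta>0$, put $\kappa_a=-\gamma_a/(s_aQ_a)$ and
\[
S(y,z)=P(y)+\sum_{a=1}^N\gamma_a\big(\psi(z_a)-b_az_a+\delta z_a^m\big).
\]
Define a Hankel form $\mathcal Kx^m$ by replacing the monomials $1$, $y^j$ and $z_a^j$ of $S$ with $E_\infty$, $\delta^{-j}E_{0j}$ and $(\delta^2\kappa_a)^{-j}E_{aj}$, respectively. Let $\HH=\HH_0+\delta^3\mathcal K$. Substitute $\epsilon_0=\delta y$ and $\epsilon_a=\delta^2\kappa_az_a$. By Step 1,
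\[
\Phi_\delta(y,z;\mu)=\delta^{-3}(\HH-\B)p_\epsilon^m
\]
is a polynomial in $(y,z,\delta)$ that depends smoothly on $\mu$, and
\[
\Phi_0(y,z;\mu)=P(y)+\sum_{a=1}^N\gamma_a\big(\psi(z_a)-(b_a+y/s_a)z_a\big).
\]
This function is strongly convex in $z$, and its minimum over $z$ is $R(y;\mu)$. So $\Phi_0(\cdot\,;\mu^0)$ is nonnegative and has a single zero $(0,z^0)$.

By the Morse lemma with parameters, on a fixed neighborhood $\mathscr U$ of $(0,z^0)$ we have $\Phi_\delta=R_\delta(y;\mu)+\|\tilde z\|^2$. Here $(y,\tilde z)$ are coordinates, $R_\delta$ is smooth in $(y,\mu,\delta)$, and $R_0=R$. By Lemma \ref{Lflat}(ii) and the implicit function theorem, there is $\mu(\delta)\to\mu^0$ for which the Taylor coefficients of $R_\delta$ at $0$ of orders less than $K$ vanish. We use this parameter from now on. By Lemma \ref{Lflat}(i), after shrinking $\mathscr U$, we have for all small $\delta$
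\begin{equation}\label{local}
\Phi_\delta=y^Ku_\delta(y)+\|\tilde z\|^2\quad\text{on }\mathscr U,\qquad u_\delta>0 .
\end{equation}
The point $y=0$, $\tilde z=0$ tends to $(0,z^0)$, so it lies in $\mathscr U$.

\emph{Step 4: the minimum is global.} Let $\delta\to0$, and let $x=x(\delta)\in\Sp$ satisfy $(\HH-\B)x^m\le0$. Then $\delta^3\mathcal Kx^m\le C$. Put $Y=|\xi_0|/\delta$ and $Z_a=|\xi_a|/\delta^2$. By (\ref{E1}),
\[
\mathcal Kx^m\ge cY^m+c\,\delta\sum_{a=1}^NZ_a^m-C\delta^{-2}.
\]
Indeed, the lower powers of $Y$ are absorbed by $Y^m$. If $m=4$, those of $Z_a$ are absorbed by the quartic term of $\psi$. If $m\ge6$, Young's inequality bounds $C(1+Z_a^4)$ by a small multiple of $\delta Z_a^m$ plus $C\delta^{-4/(m-4)}$, and $4/(m-4)\le2$.

It follows that $\xi_0^m\le C\delta^{m-3}$ and $\xi_a^m\le C\delta^{2m-4}$ for $a\ge1$. So $x$ approaches the line $\R p_0$. Hence $x$ is a multiple of some $p_\epsilon$ with $\epsilon\to0$. For small $\epsilon$, the factors $1+h_{aj}$ in (\ref{E2}) lie in $[\frac12,2]$, and $|\delta^{-3}F_0|\le C(y^2+\|z\|^2)$. Therefore
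\[
0\ge\Phi_\delta\ge c\,(y^m+\|z\|^4)-C,
\]
and $(y,z)$ stays bounded. Each of its limit points is a zero of $\Phi_0(\cdot\,;\mu^0)$. So $(y,z)\in\mathscr U$ for small $\delta$, and (\ref{local}) gives $y=0$ and $\tilde z=0$.

Thus, for a small fixed $\delta$, we have $\HH x^m\ge\B x^m$ with equality exactly on one line. In particular, $\HH$ is positive definite. Near this line, $f-1$ is a positive smooth multiple of (\ref{local}). Absorbing the positive factors into the coordinates gives (\ref{normal}). Then $\|g\|$ is comparable to $|y|^{K-1}+\|z\|$. So the KL inequality holds with $\theta=1-1/K$, and it fails on $z=0$ for every smaller $\theta$.
\end{Proof}

For $\theta=1-1/K$, the second estimate in (\ref{rate}) is $\gamma k^{-1/(K-2)}$. We now show that it is attained.

\begin{Theorem}\label{Trate}
Suppose that $\HH$ and $x_*$ are given by Theorem \ref{TKL}, and fix the parameters of ACSA. Then there is a nonempty open set $\Omega\subset\Sp$ such that for each $x_1\in\Omega$ there is $c>0$ with
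\[
\|x_k-x_*\|\ge c\,k^{-1/(m+2n-6)}\qquad\text{for all }k\ge1,
\]
under every rule for the trial steps. If the trial steps are bounded away from zero, then also $\|x_k-x_*\|\le Ck^{-1/(m+2n-6)}$.
\end{Theorem}
\begin{Proof}
In the coordinates (\ref{normal}), let
\[
\Omega=\{y>0,\ \|z\|<My^{K-1},\ y^K+\|z\|^2<\tau\}.
\]
We choose $M$ below, and then take $\tau$ small. Consider a step of size $\alpha\le\amax$ from $(y,z)\in\Omega$ to $(y_+,z_+)$. Its length is at most $2\alpha\|g\|$. So it stays in the chart, and
\begin{equation}\label{dy}
|y_+-y|\le C\alpha(y^{K-1}+\|z\|)\le C(1+M)\alpha y^{K-1}\le y/2 .
\end{equation}
By (\ref{armijo}), (\ref{dy}) and Young's inequality,
\begin{align*}
\|z_+\|^2&\le\|z\|^2-c\alpha\|z\|^2+C\alpha y^{K-1}(y^{K-1}+\|z\|)\\
&\le(1-c_0\alpha)\|z\|^2+C_0\alpha y^{2K-2}.
\end{align*}
Here $c_0$ and $C_0$ do not depend on $M$, and we may assume $c_0\amax\le1$. Take $M^2=2C_0/c_0$. Then $\|z_+\|^2\le(1-c_0\alpha/2)M^2y^{2K-2}$. For small $\tau$, (\ref{dy}) gives $(y_+/y)^{2K-2}>1-c_0\alpha/2$. Hence $\|z_+\|<My_+^{K-1}$. Since $f$ decreases, the iterates remain in $\Omega$.

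By (\ref{dy}), $y_+^{2-K}\le y^{2-K}+C\amax$. So the first coordinate of $x_k$ is at least $ck^{-1/(K-2)}$, which is the lower bound. If the trial steps are bounded away from zero, so are the accepted steps. Then (\ref{armijo}) and the KL inequality give $f_{k+1}\le f_k-c(f_k-1)^{2-2/K}$. Thus $f_k-1\le Ck^{-K/(K-2)}$, and the upper bound follows from (\ref{normal}).
\end{Proof}

\section{Conclusion}

With bounded steps and a random initial point, the curvilinear search needs exponentially many iterations for the smallest Z-eigenpair of every normalized positive definite Hankel tensor. In the strong case, the least possible number is $\omega^{mn+o(n)}$. For the class of all positive definite Hankel tensors, we have shown only that it lies between $\omega^{2n-o(n)}$ and $\omega^{mn+o(n)}$. For even $m\ge4$, the KL exponent at the smallest Z- or H-eigenvalue can be $1-1/(m+2n-4)$, and the sublinear estimate of Chen, Qi and Wang is then exact. We do not know the largest exponent that a Hankel tensor of given order and dimension can have.

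\end{document}
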